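# Triangulations with polynomially many vertices for piecewise linear approximations of sums of variable products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $x\cdot y=x_1y_1+\dots+x_my_m$ can be interpolated with $L_\infty$-error $\varepsilon$ on a triangulation that covers $[0,1]^{2m}$ and has only $O(m^7\varepsilon^{-2})$ vertices. The triangulation extends beyond the box, and the error bound holds on all of it. For $m=1$, Burlacu, Hager and Hildebrand obtained optimal triangulations by repeating a single triangle, and they asked about higher dimensions. There, repeating a fixed pattern takes order $\varepsilon^{-m}$ vertices.

For forms of signature $(p,q)$ with $p\ge q\ge1$ and $n=p+q\ge3$, we prove that order $\varepsilon^{-\max\{1,\,n/(2q+2)\}}$ vertices are necessary. Our construction exceeds this exponent by less than $3/2$. Hence the vertex count for the standard forms is polynomial in $n$ and $1/\varepsilon$ exactly when $p/q$ is bounded.

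For $x\cdot y$ with $m\ge2$ we also find the exact exponent in two restricted classes. It is $2$ for triangulations whose vertices have only $m+1$ distinct $x$-parts. It is $2m/(m+1)$ for possibly overlapping simplices that stay in a bounded region and have $x$-projections of volume bounded below. The exact unrestricted exponent remains open.

## 1 Introduction

We study piecewise linear (pwl.) approximations of indefinite quadratic functions in many variables. The main example is the sum of variable products
$$F(x,y)=x\cdot y,\qquad x,y\in\mathbb R^m .$$
For $m=1$, Burlacu, Hager and Hildebrand [3] proved that the optimal triangle density for error $\varepsilon$ is $3\sqrt3/(32\varepsilon)$ when discontinuities are allowed. They find one largest triangle and tile the plane with copies of it. Among their open problems is the extension to $\mathbb R^n$.

**Vertex count.** A triangulation can be measured by its simplices or by its vertices. The vertices count the function values stored by an interpolant. In the plane, Euler's formula makes the two measures equivalent. In $\mathbb R^n$, the volume bound for a single simplex still forces order $\varepsilon^{-n/2}$ simplices, and any fixed periodic pattern scaled by $\sqrt\varepsilon$ has as many vertices, up to a constant factor.

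**Scope: covering triangulations.** The density in [3] counts the triangles that meet a square. In the same spirit, our simplices must cover the unit box and may protrude from it. We always require the error bound on the whole of each simplex. Polynomial bounds need this freedom, since the box itself has $2^n$ corners.

**Goal of this paper.** We ask how far the vertex count can fall below the order $\varepsilon^{-n/2}$ that results from repeating a pattern.

### 1.1 Related Work

**Planar case.** Pottmann et al. [10] found the optimal interpolating triangulations for $xy$. Atariah, Rote and Wintraecken [1] improved on them by moving the vertices off the graph, and [3] settled the discontinuous case. Fejes Tóth had claimed that the rulings of a hyperboloid in $\mathbb R^3$ improve the order of approximation in terms of the number of vertices. Vegter and Wintraecken [12] refuted this. Our results show that rulings have a very large effect in many variables.

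**Higher dimensions.** The order $\varepsilon^{-n/2}$ for the number of simplices is classical; see Chen, Sun and Xu [4] and Mirebeau [9]. For definite forms it is also the order of the vertex count, because all simplices have diameter $O(\sqrt\varepsilon)$.

**Techniques.** Our triangulations have the shape familiar from the Cayley trick [8]. The sign argument in Lemma 5.2 is of the kind behind the partition theorem of Samelson, Thrall and Wesler [11]. Placing vertex classes in orthogonal subspaces is the idea of Lenz's construction for unit distances; see [5]. The proof of Theorem 1.3 uses a randomly shifted grid, in the spirit of the Federer–Fleming deformation theorem [6]. The lower bound in Theorem 1.4 relies on a Kakeya-type inequality of Bennett, Bez, Flock and Lee [2].

**Contributions.** Table 1 lists the exponents of $1/\varepsilon$ in our bounds. The classes are defined in Section 2, and $0<\varepsilon\le1$ throughout.

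| Function | Class | Lower bound | Upper bound | Status |
|---|---|---|---|---|
| $xy$ | all triangulations | $1$ | $1$ | known |
| $x\cdot y$, $m\ge2$ | all triangulations | $1$ | $2$ | Theorems 1.1, 1.2 |
| signature $(p,q)$, $n\ge3$ | all triangulations | $\underline\alpha$ | $\overline\alpha<\underline\alpha+\frac32$ | Theorem 1.2 |
| $x\cdot y$, $m\ge2$ | Cayley triangulations | $2$ | $2$ | Theorem 1.3 |
| $x\cdot y$, $m\ge2$ | wide covers | $\frac{2m}{m+1}-o(1)$ | $\frac{2m}{m+1}$ | Theorem 1.4 |

*Table 1: Exponents of the vertex count.*

**Theorem 1.1 (Sums of variable products).** *For every $m\ge1$ there is a Cayley triangulation covering $[0,1]^{2m}$ with at most*
$$81(m+1)(2m+1)^6\,\varepsilon^{-2}$$
*vertices on which the continuous pwl. interpolant of $x\cdot y$ has error at most $\varepsilon$. Its number of simplices has the optimal order $\varepsilon^{-m}$ for fixed $m$.*

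For $p\ge q\ge1$ and $n=p+q$, the standard form of signature $(p,q)$ is
$$F_{p,q}(x,y,w)=x\cdot y+|w|^2,\qquad x,y\in\mathbb R^q,\quad w\in\mathbb R^{p-q}.$$
Let $N_{p,q}(\varepsilon)$ be the least vertex count of an $\varepsilon$-triangulation for $F_{p,q}$ that covers $[0,1]^n$.

**Theorem 1.2 (General signatures).** *Let $n\ge3$ and*
$$\underline\alpha=\max\Big\{1,\frac{n}{2(q+1)}\Big\},\qquad \overline\alpha=\max\Big\{2,\frac12\Big\lceil\frac{n+2q}{q+1}\Big\rceil\Big\}.$$
*There are constants $c_n>0$ and an absolute constant $C$ such that*
$$c_n\,\varepsilon^{-\underline\alpha}\le N_{p,q}(\varepsilon)\le n\,(Cn^5/\varepsilon)^{\overline\alpha}.$$
*The upper bound holds for continuous interpolation, and the lower bound holds for all $\varepsilon$-covers. On a set of signatures, $N_{p,q}(\varepsilon)$ is bounded by a single polynomial in $n$ and $1/\varepsilon$ if and only if $p/q$ is bounded.*

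**Theorem 1.3 (Cayley triangulations).** *For $m\ge2$, every Cayley $\varepsilon$-triangulation for $x\cdot y$ that covers $[0,1]^{2m}$ has at least $(384\,m\,\varepsilon)^{-2}$ vertices.*

**Theorem 1.4 (Wide covers).** *Let $m\ge2$, $W\ge1$ and $\kappa>0$. Every $W$-wide $\varepsilon$-cover of $[0,1]^{2m}$ for $x\cdot y$ has at least $c_{m,W,\kappa}\,\varepsilon^{-2m/(m+1)+\kappa}$ vertices, where $c_{m,W,\kappa}>0$. For a suitable $W=W(m)$, there are such covers with $O_m(\varepsilon^{-2m/(m+1)})$ vertices.*

*The proofs are in Section 6.*

The construction starts from a simplex in $x$-space. Consider the $m$-simplices that have one vertex over each of its corners and on which $x\cdot y$ is affine. They correspond to skew-symmetric matrices, and the $i$-th vertex depends only on the $i$-th row. The tridiagonal matrices already sweep out the box, and their rows have at most two nonzero entries. All vertices can therefore be taken from $m+1$ grids of dimension at most two. The main work is to turn this family into a face-to-face triangulation.

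**Outline.** Section 2 fixes the terminology and Section 3 reduces to standard forms. Section 4 treats a single simplex. Section 5 contains the construction, and Section 6 proves the theorems.

## 2 Definitions

**Definition 2.1 (Covers and triangulations).** A *cover* of a bounded set $\Omega\subset\mathbb R^n$ is a finite family of $n$-simplices whose union contains $\Omega$. It is a *triangulation* if any two of its simplices intersect in a common face, possibly empty. Its *vertex count* is the number of distinct points that occur as vertices.

**Definition 2.2 (Approximation error).** A simplex $T$ is *$\varepsilon$-admissible* for $F$ if some affine function $\ell$ satisfies $|\ell-F|\le\varepsilon$ on $T$. An *$\varepsilon$-cover* or *$\varepsilon$-triangulation* consists of $\varepsilon$-admissible simplices.

As for the general approximations of [3], the affine pieces need not interpolate $F$ or agree on common faces.

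**Definition 2.3 (Cayley and wide covers).** A cover of a box in $\mathbb R^m\times\mathbb R^m$ is *Cayley* if its vertices $(x,y)$ have only $m+1$ distinct $x$-parts, which is the least possible number. It is *$W$-wide* if each of its simplices lies in $[-W,W]^{2m}$ and projects to a set of volume at least $1/W$ in $x$-space.

Implied constants may depend on the dimension and on $F$ unless they are called absolute. We write $[P]$ for $1$ if the statement $P$ holds and for $0$ otherwise.

## 3 Reduction to standard form

**Lemma 3.1 (Invariance).** *Let $F$ be a quadratic function whose quadratic part is nondegenerate with signature $(p,q)$ or $(q,p)$. Let $\Omega$ be bounded with nonempty interior. For some $C=C(F,\Omega)$, the least vertex count of an $\varepsilon$-triangulation for $F$ covering $\Omega$ lies between $N_{p,q}(C\varepsilon)$ and $N_{p,q}(\varepsilon/C)$. The analogous statement holds for covers.*

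*Proof.* Errors do not change if we negate $F$ or add an affine function. Translating a quadratic function adds an affine function, so translations preserve errors too. A linear change of variables now gives $F=F_{p,q}$. Dilation by $\tau$ multiplies all errors by $\tau^2$, and $\Omega$ lies between two homothetic copies of the unit box. ∎

## 4 Error analysis of a single simplex

In this section $F$ is a nondegenerate quadratic form of signature $(p,q)$, and $\langle\cdot,\cdot\rangle$ is its symmetric bilinear form. The values $F(z-z')$ play the role of the edge products in [3]. The first two lemmas are standard.

**Lemma 4.1 (Edge products).**

1. *If $T$ is $\varepsilon$-admissible, then $|F(z-z')|\le8\varepsilon$ for all $z,z'\in T$.*
2. *If $|F(v-v')|\le2\varepsilon$ for all vertices $v,v'$ of $T$, then linear interpolation on $T$ has error at most $\varepsilon$.*

*Proof.* For the first claim, put $E=F-\ell$. Then $\frac12F(z-z')=E(z)+E(z')-2E(\frac{z+z'}2)$.

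For the second, let $z=\sum_i\theta_iv_i$ be a convex combination of the vertices. Then
$$\sum_i\theta_iF(v_i)-F(z)=\sum_{i<j}\theta_i\theta_jF(v_i-v_j),$$
and $\sum_{i<j}\theta_i\theta_j\le\frac12$. ∎

**Lemma 4.2 (Volume).** *If $X\subset\mathbb R^n$ is compact and $|F(z-z')|\le t$ for all $z,z'\in X$, then $X$ has volume $O(t^{n/2})$.*

*Proof.* We may assume that $X$ affinely spans $\mathbb R^n$. Choose $z_0,\dots,z_n\in X$ spanning a simplex of largest volume. Polarization gives $|\langle z_i-z_0,z_j-z_0\rangle|\le3t/2$. Taking the Gram determinant, we obtain $|\det(z_1-z_0,\dots,z_n-z_0)|=O(t^{n/2})$. By maximality and Cramer's rule, $X\subset z_0+\sum_i[-1,1](z_i-z_0)$. ∎

The next lemma shows that $q+1$ vertices already confine an admissible simplex to a set of this volume.

**Lemma 4.3 (Cores).** *One can assign to each $\varepsilon$-admissible simplex an ordered list of $q+1$ of its vertices, its core, such that every finite union of $\varepsilon$-admissible simplices with the same core has volume $O(\varepsilon^{n/2})$.*

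*Proof.* Use coordinates $z=(z^+,z^-)\in\mathbb R^p\times\mathbb R^q$ with $F(z)=|z^+|^2-|z^-|^2$. As the core of $T$, take vertices $z_0,\dots,z_q$ for which $z_0^-,\dots,z_q^-$ span a $q$-simplex of largest volume. Put $u_i=z_i-z_0$. By Cramer's rule and convexity, each $z\in T$ can be written as
$$z=z_0+\sum_{i=1}^q\beta_iu_i+r,\qquad |\beta_i|\le1,\quad r^-=0 .$$
By Lemma 4.1 and polarization, all products among $z-z_0,u_1,\dots,u_q$ are at most $12\varepsilon$ in absolute value. Hence $\langle r,u_i\rangle=O(\varepsilon)$ and $|r|^2=F(r)=O(\varepsilon)$.

Let $z'$ lie in an admissible simplex with the same core, with data $\beta_i'$ and $r'$. For $u=\sum_i(\beta_i-\beta_i')u_i$ we get
$$F(z-z')=F(u)+2\langle u,r-r'\rangle+|r-r'|^2=O(\varepsilon).$$
Lemma 4.2 now applies to the union. ∎

## 5 Constructing the triangulation

We work with the form
$$F(x,y,w)=x\cdot y+G(w),\qquad G(w)=\sum_{l=1}^d\omega_lw_l^2,\quad\omega_l\in\{\pm1\},$$
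where $x,y\in\mathbb R^k$, $k\ge1$, $d\ge0$ and $n=2k+d$. For Theorem 1.1, take $d=0$ and ignore $w$ and the parameters $s$ below. After a translation, the box is
$$B=[1,2]^k\times[0,1]^k\times[0,1]^d .$$

**Section roadmap.** We define an abstract complex and place its vertices in $\mathbb R^n$. We then check the error, the embedding property and the covering property, and finally count vertices.

### 5.1 Coordinates and parameters

Set
$$L=2k+1,\qquad Y=1+4dL,\qquad h=\varepsilon/L,\qquad \delta=\sqrt{\varepsilon/n},$$
$$M=\lceil4L^3Y/\varepsilon\rceil,\qquad S=\lceil L/\delta\rceil,\qquad \eta=1/(2M).$$
Let $c_0=0$ and $\gamma_0=-(1,\dots,1)$. For $1\le i\le k$, let $c_i=Le_i$ and $\gamma_i=e_i$. Then
$$(c_j-c_i)\cdot\gamma_l=L\big([l=j]-[l=i]\big)\qquad(0\le i,j,l\le k).\tag{1}$$
Every $x\in[1,2]^k$ is a convex combination $\sum_i\lambda_ic_i$ with all $\lambda_i\ge1/L$. Averaging (1) gives
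$$(c_i-x)\cdot\gamma_l=L\big([l=i]-\lambda_l\big).\tag{2}$$

### 5.2 The abstract complex

Partition $\{1,\dots,d\}$ into sets $J_0,\dots,J_k$, which may be empty. For $0\le i\le k$, let $Z_i$ be the box with the following coordinates:

- $a_{i+1}\in[-M,M]$, if $i<k$;
- $b_i\in[-M,M]$, if $i>0$;
- $s_l\in[0,S]$, for $l\in J_i$.

Let $K_i$ be the standard (Kuhn) triangulation of $Z_i$. We use only that its vertices are the integer points and that each simplex lies in a unit grid cube. The vertices of $K_i$ form *class $i$*.

Let $\Gamma$ be the staircase from $(-M,-M)$ to $(M,M)$ that alternates unit steps to the right and upward:
$$\Gamma=\{(a,b)\in[-M,M]^2:\ 0\le a-b\le1,\ \text{and } a\in\mathbb Z\text{ or }b\in\mathbb Z\}.$$
The complex $K$ consists of the joins $\sigma_0*\dots*\sigma_k$ of nonempty simplices $\sigma_i\in K_i$ that satisfy
$$a_j(\sigma_{j-1})\times b_j(\sigma_j)\subset\Gamma\qquad(1\le j\le k),\tag{3}$$
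together with their faces. Here $a_j(\sigma)$ and $b_j(\sigma)$ denote coordinate projections.

Each coordinate belongs to exactly one box. Thus a tuple $(\zeta_0,\dots,\zeta_k)\in\prod_iZ_i$ is the same as a triple of vectors $(a,b,s)$. Call it *compatible* if $(a_j,b_j)\in\Gamma$ for all $j$.

The points of $|K|$ are exactly the formal convex combinations $\sum_i\lambda_i\zeta_i$ of compatible tuples, with $\zeta_i$ ignored when $\lambda_i=0$. Indeed, (3) implies compatibility. Conversely, given a compatible tuple, let $\sigma_i$ be the smallest simplex of $K_i$ containing $\zeta_i$. The product in (3) is then the smallest face of the planar grid containing $(a_j,b_j)$. It lies in $\Gamma$, because $\Gamma$ is a union of grid edges.

### 5.3 Placing the vertices

Send a vertex of class $i$ to the point $(x,y,w)$ with $x=c_i$, with $w_l=\delta s_l$ for $l\in J_i$ and $w_l=0$ otherwise, and with
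$$y=h\,a_{i+1}\gamma_{i+1}+h\,b_i(\eta\gamma_i-\gamma_{i-1})-\frac{G(w)}L\,\gamma_i .\tag{4}$$
Terms containing $a_{k+1}$ or $b_0$ are omitted. Let $\Phi:|K|\to\mathbb R^n$ be the extension that is affine on each simplex.

Let $\psi$ be the pwl. interpolant of $s\mapsto s^2$ at the integers, and put $g_i(s)=\delta^2\sum_{l\in J_i}\omega_l\psi(s_l)$. This function is affine on every unit grid cube and equals $G(w)$ at the vertices of class $i$. Therefore $\Phi(\sum_i\lambda_i\zeta_i)$ has the coordinates
$$x=\sum_i\lambda_ic_i,\qquad w_l=\lambda_i\delta s_l\quad(l\in J_i),$$
$$y=h\sum_{j=1}^k\Big(\lambda_{j-1}a_j\gamma_j+\lambda_jb_j(\eta\gamma_j-\gamma_{j-1})\Big)-\frac1L\sum_{i=0}^k\lambda_ig_i(s)\gamma_i .\tag{5}$$

**Lemma 5.1 (Error).** *If $v,v'$ are the images of two adjacent vertices of $K$, then $|F(v-v')|\le2\varepsilon$.*

*Proof.* Vertices of the same class have the same $x$-part, so $|F(v-v')|\le d\delta^2\le\varepsilon$.

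Now let $v=(c_i,y,w)$ and $v'=(c_j,y',w')$ with $i<j$. We mark the parameters of $v'$ by primes and put $b_0=0$. By (1) and (4),
$$(c_j-c_i)\cdot y=\varepsilon\big([j=i+1]\,a_{i+1}-\eta b_i\big)+G(w),$$
$$(c_i-c_j)\cdot y'=\varepsilon\big(-[j=i+1]\,b_j'-\eta b_j'\big)+G(w').$$
The supports of $w$ and $w'$ are disjoint, so $G(w-w')=G(w)+G(w')$. It follows that
$$F(v-v')=-\varepsilon\,[j=i+1]\,(a_{i+1}-b_j')+\varepsilon\eta\,(b_i+b_j').$$
The first term is at most $\varepsilon$ in absolute value by (3). So is the second, since $2M\eta=1$. ∎

### 5.4 The embedding property

The perturbation $\eta$ is needed in the next lemma. Without it, some simplices would be flat when $k\ge2$.

**Lemma 5.2 (Embedding).** *The map $\Phi$ is injective.*

*Proof.* Suppose two points have the same image, and represent them by compatible tuples $(a,b,s)$ and $(a',b',s')$. The $x$-coordinate shows that they have the same weights $\lambda_i$. The $w$-coordinate shows that $s_l=s_l'$ for $l\in J_i$ whenever $\lambda_i>0$. Hence the last sum in (5) is the same for both points.

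Put $\alpha_j=\lambda_{j-1}(a_j-a_j')$ and $\beta_j=\lambda_j(b_j-b_j')$. Since $\Gamma$ is monotone, $\alpha_j\beta_j\ge0$. By (5),
$$\sum_{j=1}^k\big((\alpha_j+\eta\beta_j)\gamma_j-\beta_j\gamma_{j-1}\big)=0 .$$
With $\beta_{k+1}=0$, the $j$-th coordinate of this equation reads
$$\beta_{j+1}=\alpha_j+\eta\beta_j+\beta_1\qquad(1\le j\le k).\tag{6}$$

Suppose $\beta_1>0$. Whenever $\beta_j>0$ we have $\alpha_j\ge0$, and (6) gives $\beta_{j+1}>0$. This leads to $\beta_{k+1}>0$, a contradiction. The case $\beta_1<0$ is symmetric, so $\beta_1=0$.

Now $\beta_{j+1}=0$ implies $\alpha_j+\eta\beta_j=0$. Since $\alpha_j\beta_j\ge0$ and $\eta>0$, this forces $\alpha_j=\beta_j=0$. By downward induction from $j=k$, all $\alpha_j$ and $\beta_j$ vanish. Thus $\zeta_i=\zeta_i'$ whenever $\lambda_i>0$, and the two points coincide. ∎

### 5.5 The covering property

**Lemma 5.3 (Covering).** *The image of $\Phi$ contains $B$.*

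*Proof.* Fix $(x,y,w)\in B$, and let $\lambda_i\ge1/L$ be the weights of $x$. For $l\in J_i$, set $s_l=w_l/(\lambda_i\delta)\in[0,S]$. Since $\delta S\le2L$, we have $|g_i(s)|\le4dL^2$. So the vector
$$y^*=y+\frac1L\sum_i\lambda_ig_i(s)\gamma_i$$
satisfies $\|y^*\|_\infty\le Y$. It remains to make the first sum in (5) equal to $y^*/h$.

Parametrize $(a_j,b_j)\in\Gamma$ continuously by $t_j=(a_j+b_j)/2\in[-M,M]$. Both $a_j$ and $b_j$ are within $\frac12$ of $t_j$. The first sum in (5) therefore equals $Ut+R(t)$, where
$$Ut=\sum_{j=1}^kt_j(\lambda_{j-1}\gamma_j-\lambda_j\gamma_{j-1})$$
and $R$ is continuous with $\|R(t)\|_\infty\le\frac12+\frac12+\eta M=\frac32$.

To invert $U$, put $\xi_j=\sum_{i\ge j}\lambda_i(c_i-x)$. By (2),
$$\xi_j\cdot Ue_l=L\lambda_{l-1}\lambda_l\big([l\ge j]-[l-1\ge j]\big)=L\lambda_{j-1}\lambda_j\,[l=j].$$
We have $\|\xi_j\|_1\le2L$ and $L\lambda_{j-1}\lambda_j\ge1/L$. Hence $U$ is invertible and $\|U^{-1}\|_{\infty\to\infty}\le2L^2$. Consequently,
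$$\|U^{-1}(y^*/h-R(t))\|_\infty\le2L^2\big(LY/\varepsilon+\tfrac32\big)\le M .$$
By Brouwer's theorem, the map $t\mapsto U^{-1}(y^*/h-R(t))$ has a fixed point in $[-M,M]^k$. This gives the required compatible tuple. ∎

### 5.6 Counting

**Proposition 5.4.** *Let $r$ be an integer with $(k+1)r\ge n+2k$, and with $r\ge4$ if $k\ge2$. There is a triangulation covering $B$ with interpolation error at most $\varepsilon$ that has $O(\varepsilon^{-n/2})$ simplices and at most $(k+1)(Cn^5/\varepsilon)^{r/2}$ vertices. The constant $C$ is absolute.*

*Proof.* By Lemma 5.2, $\Phi$ realizes $K$ as a geometric simplicial complex. Keep its $n$-simplices. Their union is closed and, by Lemma 5.3, contains $B$ up to a null set. It therefore contains $B$. Lemmas 5.1 and 4.1 give the error bound.

Let $\nu_i$ be the number of $a$- and $b$-coordinates of $Z_i$. Thus $\nu_0=\nu_k=1$, all other $\nu_i$ equal $2$, and $\sum_i\nu_i=2k$. The numbers $r-2\nu_i$ are nonnegative and have sum $(k+1)r-4k\ge d$. We can therefore choose the partition with $2\nu_i+|J_i|\le r$ for all $i$. Both $2M+1$ and $(S+1)^2$ are at most $Cn^5/\varepsilon$. The size of class $i$ is thus
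$$(2M+1)^{\nu_i}(S+1)^{|J_i|}\le(Cn^5/\varepsilon)^{r/2}.\tag{7}$$

To count simplices, choose one edge of $\Gamma$ for each $j$ and one unit cube of $[0,S]^d$. There are $(4M)^kS^d=O(\varepsilon^{-n/2})$ choices. Each choice allows at most $2^{d+2}$ vertices per class, and every simplex of $K$ has all its vertices among those allowed by one choice. ∎

## 6 Proofs of Main Theorems

### 6.1 Sums of products and general signatures

*Proof of Theorem 1.1.* Apply Proposition 5.4 with $k=m$, $d=0$ and $r=4$. The triangulation is Cayley by construction. Here $Y=1$, so $2M+1\le9L^3/\varepsilon$. Each of the $m+1$ classes has at most $(2M+1)^2$ vertices by (7), which gives the stated bound. By Lemmas 4.1 and 4.2, every $\varepsilon$-cover needs order $\varepsilon^{-m}$ simplices. ∎

*Proof of Theorem 1.2.*

**Upper bound.** Apply Proposition 5.4 with $k=q$ and $r=2\overline\alpha$.

**Lower bound.** By Lemma 3.1 we may take $F(z)=|z^+|^2-|z^-|^2$ on the unit box. An $\varepsilon$-cover with $N$ vertices has at most $N^{q+1}$ cores. Lemma 4.3 gives $1\le O(N^{q+1}\varepsilon^{n/2})$, that is, $N\ge c_n\varepsilon^{-n/(2q+2)}$.

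Moreover, the box is covered by the $N$ sets $\{z:|F(z-v)|\le8\varepsilon\}$, where $v$ is a vertex. Since $p\ge2$, we can fix all coordinates except two positive ones. Each resulting slice of such a set is empty, a disk or an annulus, and has area at most $16\pi\varepsilon$. Hence $N\ge1/(16\pi\varepsilon)$.

**Comparison.** We have
$$\frac12\Big\lceil\frac{n+2q}{q+1}\Big\rceil\le\frac{n+3q}{2(q+1)}<\frac n{2(q+1)}+\frac32,$$
so $\overline\alpha<\underline\alpha+\frac32$. Both exponents are therefore bounded exactly when $p/q$ is bounded. ∎

### 6.2 Cayley triangulations

*Proof of Theorem 1.3.* Put $t=8\varepsilon$ and suppose that the vertex count satisfies $N<(48mt)^{-2}$. In particular, $t<1/48$. We construct a continuous map of a cube that is close to the identity but has an image of measure zero.

**Step 1: A continuous, almost skew-symmetric matrix.** Translate the box to $Q\times Q$, where $Q=[-\frac12,\frac12]^m$. Let $c_0,\dots,c_m$ now denote the $x$-parts of the vertices. They span a simplex containing $Q$. Write its barycentric coordinates as $\beta_j+g_j\cdot x$. These are nonnegative on $Q$, so $0<\|g_j\|_1\le2\beta_j$. Also $\sum_j\beta_j=1$.

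For a vertex $v=(c_i,y_v)$ and $j\ne i$, put $A_j(v)=(c_j-c_i)\cdot y_v$. Expanding the function $x\mapsto(x-c_i)\cdot y_v$ in barycentric coordinates gives $y_v=\sum_{j\ne i}A_j(v)g_j$. If $v$ lies over $c_i$ and an adjacent vertex $v'$ lies over $c_j$, then Lemma 4.1 gives
$$|A_j(v)+A_i(v')|=|F(v-v')|\le t.\tag{8}$$

For $y\in Q$, write $(0,y)=\sum_v\theta_v(y)\,v$ using the hat functions of the triangulation. These are continuous, and the weights of the vertices over $c_i$ sum to $\beta_i$. Define
$$A_{ij}(y)=\frac1{\beta_i}\sum_{v\text{ over }c_i}\theta_v(y)A_j(v).$$
Then $y=\sum_{i\ne j}\beta_iA_{ij}(y)\,g_j$.

Let $v$ over $c_i$ and $v'$ over $c_j$ have positive weight at $y$. Averaging (8) and applying the triangle inequality yields
$$|A_{ij}+A_{ji}|\le t,\qquad|A_i(v')+A_{ij}|\le t,\qquad|A_j(v)-A_{ij}|\le2t.\tag{9}$$

**Step 2: Choosing grids.** For $i<j$, let $\Lambda_{ij}$ be independent, uniformly random translates of $\frac18\mathbb Z$, and put $\Lambda_{ji}=-\Lambda_{ij}$. Say that a vertex $v$ over $c_i$ is *near* $j$ if $A_j(v)$ is within $3t$ of $\Lambda_{ij}$. This has probability $48t$, independently for different $j$. Since $N\binom m2(48t)^2<1$, we can fix the grids so that no vertex is near two indices.

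Call a pair $i<j$ *active* at $y$ if $A_{ij}(y)$ has distance less than $t$ from $\Lambda_{ij}$. By (9), every vertex of positive weight over $c_i$ is then near $j$, and every such vertex over $c_j$ is near $i$. Vertices of positive weight exist over every corner, so the active pairs are disjoint. Their number is at most $\lfloor(m+1)/2\rfloor<m$.

**Step 3: Rounding.** For $i<j$, define a continuous function $\varphi_{ij}$ as follows. At distance at least $t$ from $\Lambda_{ij}$, it sends a number to the midpoint of its grid interval. On the remaining intervals it interpolates linearly. It moves each number by at most $\frac1{16}$. Put
$$\Psi(y)=\sum_{i<j}\varphi_{ij}(A_{ij}(y))\,(\beta_ig_j-\beta_jg_i).$$
By (9),
$$\|\Psi(y)-y\|_\infty\le\big(\tfrac1{16}+t\big)\sum_{i\ne j}\beta_i\|g_j\|_\infty\le\tfrac14 .$$
For $y^*\in[-\frac14,\frac14]^m$, the map $y\mapsto y^*+y-\Psi(y)$ sends $Q$ into itself and so has a fixed point. Thus $\Psi(Q)\supset[-\frac14,\frac14]^m$.

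However, the coefficient of an inactive pair lies in a fixed countable set, and fewer than $m$ pairs are active at any point. Hence $\Psi(Q)$ lies in a countable union of proper affine subspaces of $\mathbb R^m$. This is a contradiction. ∎

**Remark 6.1.** For $m=2$ the Cayley assumption cannot be dropped. The form is equivalent to $x_1y_1+w_1^2-w_2^2$, and Proposition 5.4 with $k=1$ and $r=3$ gives $O(\varepsilon^{-3/2})$ vertices.

### 6.3 Wide covers

We use the following case of [2, Theorem 1.2].

**Theorem 6.2 (Bennett, Bez, Flock and Lee).** *Let $L_0,\dots,L_m$ be linear surjections from $\mathbb R^D$ onto Euclidean spaces. Suppose that*
$$\int\prod_i(f_i\circ L_i)^{1/2}\le C\prod_i\Big(\int f_i\Big)^{1/2}$$
*for all integrable $f_i\ge0$. Then there is $\nu>0$ with the following property. For $0<\tau\le1$, let $\mathcal P_i$ be a finite family of $\tau$-neighborhoods of affine subspaces whose directions are within $\nu$ of $\ker L_i$ in the Grassmannian. Then, for every $\kappa>0$,*
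$$\int_{[-1,1]^D}\prod_i\Big(\sum_{P\in\mathcal P_i}\mathbf 1_P\Big)^{1/2}\le C_\kappa\,\tau^{D-\kappa}\prod_i|\mathcal P_i|^{1/2}.$$

By scaling, the cube may be replaced by any fixed bounded set.

*Proof of Theorem 1.4.*

**Lower bound.** We may assume that $\varepsilon$ is small. Constants may depend on $W$. For $z=(x,y)$, put $\hat x=(1,x)$ and $\hat y=(-x\cdot y,\,y)$. Then
$$\hat x\cdot\hat y'+\hat x'\cdot\hat y=-F(z-z').\tag{10}$$
Let $\mathcal A$ be the space of skew-symmetric matrices of order $m+1$, and let $D=\dim\mathcal A$. The map $A\mapsto A\hat x$ sends $\mathcal A$ onto $\hat x^\perp$. It has the uniformly bounded right inverse $u\mapsto(u\hat x^\top-\hat xu^\top)/|\hat x|^2$. Since $\hat y\perp\hat x$, each vertex $z$ defines a nonempty affine subspace
$$\Pi_z=\{A\in\mathcal A:A\hat x=\hat y\}.$$

Let $T$ be a simplex of the cover. By wideness and Carathéodory's theorem, $T$ has vertices $z_0,\dots,z_m$ for which $X_T=(\hat x_0,\dots,\hat x_m)$ lies in a fixed compact set $\mathcal X$ of invertible matrices. Put $H=(\hat y_0,\dots,\hat y_m)X_T^{-1}$. By (10) and Lemma 4.1, $X_T^\top(H+H^\top)X_T=O(\varepsilon)$. The bounded matrix $A_T=\frac12(H-H^\top)$ therefore satisfies $A_T\hat x_i=\hat y_i+O(\varepsilon)$. So $A_T$ is within $O(\varepsilon)$ of each $\Pi_{z_i}$.

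For any $z\in T$ and all $i$, (10) gives
$$\hat x_i\cdot(\hat y-A_T\hat x)=\hat x_i\cdot\hat y+\hat x\cdot\hat y_i+O(\varepsilon)=O(\varepsilon).$$
Thus $\hat y=A_T\hat x+O(\varepsilon)$. Taking $x=0$, we see that for every $y\in[0,1]^m$ the vector $(0,y)$ is within $O(\varepsilon)$ of the first column of some $A_T$. A maximal $\varepsilon$-separated subset of the matrices $A_T$ therefore has at least $c\,\varepsilon^{-m}$ elements. The $\varepsilon$-neighborhood $E$ of these matrices has volume at least $c'\varepsilon^{D-m}$.

For $X\in\mathcal X$, consider the maps $L_iA=A\hat x_i$ onto $\hat x_i^\perp$. In the coordinates $\hat x_i\cdot A\hat x_j$ for $i<j$, they are coordinate projections, and each coordinate is retained by exactly two of them. In this situation the hypothesis of Theorem 6.2 is Finner's generalization of Hölder's inequality [7].

Cover $\mathcal X$ by finitely many neighborhoods, on each of which the kernels stay within the corresponding $\nu$. For each neighborhood, apply Theorem 6.2 with $\tau=O(\varepsilon)$ to the subspaces $\Pi_{z_i}$ of the simplices whose $X_T$ lies in it. Each family has at most $N$ members, where $N$ is the vertex count. At every point of $E$, one of the integrands is at least $1$. Summing gives
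$$\varepsilon^{D-m}\le C\,\varepsilon^{D-\kappa}N^{(m+1)/2},$$
which implies the lower bound.

**Upper bound.** Use the coordinates of Section 5.1 with $k=m$. For $A\in\mathcal A$, let $\sigma_A$ be the $m$-simplex with vertices
$$z_i(A)=\Big(c_i,\sum_jA_{ij}\gamma_j\Big),\qquad 0\le i\le m .$$
By (1), $F(z_i(A)-z_j(A))=0$. The point of $\sigma_A$ over $x$ has the $y$-part $\sum_{i<j}A_{ij}(\lambda_i\gamma_j-\lambda_j\gamma_i)$. For fixed $l$, the vectors $\lambda_l\gamma_j-\lambda_j\gamma_l$ with $j\ne l$ form a basis. By (2), its dual basis consists of the vectors $(c_j-x)/(L\lambda_l)$, which are uniformly bounded.

Put $\rho=\varepsilon^{1/(m+1)}$. Given $(x,y)\in B$, we approximate $y$ in steps $l=0,\dots,m$. Before step $l$, the remainder is $O(\rho^l)$. Expand it in the $l$-th basis, round the coefficients to multiples of $\rho^{l+1}$, and subtract. The new remainder is $O(\rho^{l+1})$, and each rounded coefficient lies in a fixed set of size $O(1/\rho)$.

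The final remainder is $O(\varepsilon)$. The entry $A_{ij}$ changes only in steps $i$ and $j$, so it takes $O(\rho^{-2})$ values. Each $z_i(A)$ thus takes $O(\rho^{-2m})$ values.

The polytopes $\sigma_A+\{0\}\times[-C\varepsilon,C\varepsilon]^m$ for these matrices cover $B$. Together they have $O(\varepsilon^{-2m/(m+1)})$ vertices, and within each of them all edge products are $O(\varepsilon)$. Triangulate each polytope using its own vertices, and replace $\varepsilon$ by a small constant multiple of itself. By Lemma 4.1 we obtain an $\varepsilon$-cover. It is wide, since its simplices are uniformly bounded and project onto $\operatorname{conv}\{c_0,\dots,c_m\}$. ∎

**Remark 6.3.** The covers just constructed are Cayley, so Theorem 1.3 fails for overlapping simplices. The triangulations of Theorem 1.1 are $W$-wide with $W$ independent of $\varepsilon$, because $hM$ is bounded. By Theorem 1.4, no exponent below $2$ works for wide triangulations in all dimensions.

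## 7 Conclusion

In higher dimensions, a single largest simplex still determines the order of the number of simplices. The number of vertices is governed by the signature: its exponent is $n/(2q+2)$ up to a bounded additive term. For sums of variable products, polynomially many vertices suffice to cover the box. The number of simplices remains exponential in $m$, so the result does not by itself yield a small mixed-integer formulation.

Two questions remain open. First, for $m\ge3$ we have only shown that the unrestricted exponent for $x\cdot y$ lies in $[1,2]$. Is it $2$? Second, is the exponent still bounded independently of $m$ if the union of the simplices must be exactly $[0,1]^{2m}$?
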